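# Counting the solutions of the inversion problem for multivariate mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elmore, Hall and Neeman proved that a general mixture of $r$ product distributions in $n$ binary variables is identifiable when $n$ is large compared with $r$. We show how badly this fails when $(n+1)r=2^n$, so that there are exactly as many equations as unknowns. As $n\to\infty$ through such pairs, the general fibre has $n^{(1+o(1))2^n}$ complex points, and every distribution in some non-empty open set is a mixture in at least $n^{(1/2-o(1))2^n}$ ways. For every large $r$ and every $n\ge\log_2r+\log_2\log_2r+5$, we prove that some distribution has at least $r^{(r\ln\ln r)/6}$ locally identifiable representations.

## 0. Introduction.

This article is about the number of ways in which a distribution can be a mixture of product distributions. We start from an example, pass to the map of varieties behind it, and state the theorems. Earlier work is discussed after the statements.

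A laboratory runs three tests on each animal in a herd, and each test comes out positive or negative. The herd consists of two classes of animals, within each of which the tests are independent. There are seven unknowns: one proportion and six probabilities. The table of outcomes supplies seven numbers, and in general these determine the unknowns, up to exchanging the classes.

The next time the two counts agree is with 7 tests and 16 classes, and then with 15 tests and 2048 classes. In each case a general table has finitely many complex solutions. We ask how many.

Let $\pi_i$ be the proportion of class $i$, and let $x_{ij}$ be the probability that test $j$ is positive in that class. All the tests in $S\subset\{1,\dots,n\}$ are positive with probability
$$\Phi_S=\sum_{i=1}^r\pi_i\prod_{j\in S}x_{ij}.$$
These polynomials define the map of complex varieties
$$\Phi:\mathrm{Sym}^r\mathbb A^{n+1}\longrightarrow\mathbb A^{2^n}$$
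studied by Elmore, Hall and Neeman [9]. They prove that $\Phi$ is birational onto its image for $n>C(r)$. They also observe that $(n+1)r\le2^n$ is necessary, and stress that generic finiteness is weaker than birationality. We measure the difference where the necessary condition is an equality.

HYPOTHESIS 0.1. — *The pair $(n,r)$ is* balanced *if $r\ge2$ and $(n+1)r=2^n$. Equivalently, $n=2^k-1$ and $r=2^{n-k}$ for some $k\ge2$.*

THEOREM 0.2. — *As $n\to\infty$ through balanced pairs, the degree of $\Phi$ satisfies*
$$\frac{1-o(1)}{2e^2}\,n\ \le\ (\deg\Phi)^{1/2^n}\ \le\ \frac{1+o(1)}{2e}\,n.$$
*In particular $\ln\deg\Phi\sim2^n\ln n$.*

*Remark 0.3.* — Keep $r$ and add one variable. By Massarenti and Mella [16, Theorem 1.8], the map is then birational. So for these $r$ the theorem of [9] holds with $n+1$ variables, while with $n$ variables the number of solutions is doubly exponential in $n$.

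A statistician needs solutions that are probabilities. A *representation* of a distribution on $\{0,1\}^n$ is a real solution with all $\pi_i>0$ and $0<x_{ij}<1$, taken up to permuting the classes. It is *regular* if the Jacobian of the $\Phi_S$ with respect to the $\pi_i$ and $x_{ij}$ has rank $(n+1)r$ there.

THEOREM 0.4. — *For every sufficiently large balanced pair there is a non-empty open set of distributions on $\{0,1\}^n$, each of which has at least $(n/100)^{2^{n-1}}$ regular representations with $r$ classes.*

For other pairs the same phenomenon occurs at special distributions, however many variables are observed.

THEOREM 0.5. — *Let $r$ be sufficiently large, and let $n\ge\log_2r+\log_2\log_2r+5$. Some distribution on $\{0,1\}^n$ has at least $r^{(r\ln\ln r)/6}$ regular representations with $r$ classes.*

Bézout's theorem allows at most $(n!)^r/r!$ regular representations. So when $n=O(\ln r)$, the exponent in Theorem 0.5 is optimal up to a constant factor.

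Theorem 0.2 is a special case of an estimate for secant varieties. The closure $Y$ of the image of $\Phi$ is the cone over a secant variety of the Segre embedding of $(\mathbb P^1)^n$. For $0\le\rho\le1$ put
$$\psi(\rho)=-\int_0^\rho\ln(1-s)\,ds.$$
Thus $\psi(\rho)\le\rho^2$ and $\psi(1)=1$.

THEOREM 0.6. — *Let $n$ be sufficiently large, let $1\le r\le2\lfloor2^{n-1}/(n+1)\rfloor$, and put $\rho=(n+1)r/2^n$. Then $\Phi$ is generically finite onto $Y$, and*
$$n^{-3r}e^{-2^n\psi(\rho)}\,\frac{(n!)^r}{r!}\ \le\ \deg\Phi\cdot\deg Y\ \le\ \frac{(n!)^r}{r!}.$$

The range omits at most one $r$ with $(n+1)r\le2^n$. When $r<\lfloor2^n/(n+1)\rfloor$ we have $\deg\Phi=1$ by [16], and hence $\ln\deg Y\sim rn\ln n$, uniformly in such $r$.

We turn to the literature. The bound $C(r)=O(r\ln r)$ of [9] was made logarithmic by Allman, Matias and Rhodes [2]. Later work, including Bocci–Chiantini [4], led to the range $r<\lfloor2^n/(n+1)\rfloor$ of [16]. Catalisano, Geramita and Gimigliano [6] proved that $Y$ has the expected dimension for $n\ge5$.

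Less is known about degrees. The degree of $\Phi$ is two for $n=r=5$; see [4]. Hauenstein, Oeding, Ottaviani and Sommese [15] counted decompositions numerically in small tensor formats. They conjectured a list of the formats in which a general tensor has a unique decomposition, and Theorem 0.2 confirms the binary case of that conjecture for large $n$. The non-uniqueness theorems of Galuppi–Mella [12] and of [16] concern symmetric and partially symmetric tensors, and assert that there are at least two decompositions. We know of no earlier lower bound for $\deg\Phi$ that grows with $n$.

For $\deg Y$, the case $r=2$ is covered by Cox and Sidman [8], and Sturmfels and Sullivant [18] give lower bounds in terms of triangulations. The general bound of Ciliberto and Russo [7] is $\binom{c+r}{r}$, where $c$ is the codimension. This is at most $(2^n)^r/r!$, to be compared with the $(n!)^r/r!$ above.

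Our method is to compare volumes. Counting solutions by integration is classical; see Shub and Smale [17], where the real count is also the square root of the complex one. Beltrán, Breiding and Vannieuwenhoven [3] integrate the same Jacobian as we do, in order to study condition numbers. The main work here is a lower bound for this Jacobian at random points, valid even when the tangent spaces fill the whole space. We use the splitting of one factor from Abo, Ottaviani and Peterson [1], and write a determinant as a product of distances, as in Tao and Vu [19].

We have not computed how large $n$ and $r$ must be. We also leave open the factor $e$ between the two sides of Theorem 0.2.

Section 1 interprets the results, and Section 2 fixes notation. The determinant is estimated in Section 3, and the theorems are deduced in Section 4.

## 1. Statistical motivation.

A customary check on a fitted latent class model is to compute the rank of the Jacobian; see Goodman [13]. Full rank shows that no nearby parameters give the same distribution. One might hope that, with enough variables, it leaves only a short list of distant alternatives. By Theorem 0.5 the list can be longer than any fixed power of $r!$, with every entry passing the check.

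For large balanced pairs the ambiguity survives perturbation. The open set of Theorem 0.4 contains distributions with rational entries, that is, tables of observed frequencies. Each representation fits such a table exactly. The likelihood therefore has at least $(n/100)^{2^{n-1}}$ isolated global maxima, no two of which differ by a relabelling. We make no claim that the open set is large.

In the nonparametric application of [9], the $x_{ij}$ are the values of unknown distribution functions at chosen points. Any numbers in $(0,1)$ can occur as such values, so the same ambiguities affect inversion at those points.

## 2. Notational conventions and background.

We write $N=2^n$. The letter $\pi$ without a subscript is the usual constant. The letters $c$ and $C$, and implied constants, denote positive absolute constants.

Let $K$ be $\mathbb R$ or $\mathbb C$, and give $V_p=(K^2)^{\otimes p}$ its standard inner product. A *term* is a non-zero decomposable tensor. In this language
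$$\Phi=\sum_{i=1}^r\pi_i\,(1,x_{i1})\otimes\dots\otimes(1,x_{in}).$$
A *decomposition* of a tensor is an unordered list of terms with that sum. It is *regular* if the tangent spaces to the cone of decomposable tensors, at these terms, are linearly independent. For representations this agrees with the earlier definition.

*Notation 2.1.* — A *point* is a tuple $u=(u_1,\dots,u_p)$ of unit vectors in $K^2$. It is *random* if the $u_j$ are independent and uniformly distributed. Put $(\xi,\zeta)^\perp=(-\bar\zeta,\bar\xi)$. Let $v_0(u)=u_1\otimes\dots\otimes u_p$, and obtain $v_j(u)$ from it by replacing $u_j$ with $u_j^\perp$. Then $v_0(u),\dots,v_p(u)$ is an orthonormal basis of the tangent space $T_u$ at $v_0(u)$. If $u$ is random, all the $v_j(u)$ have the same distribution.

Given points $u^1,\dots,u^a$ and $w^1,\dots,w^b$, let
$$\Gamma(u^1,\dots,u^a;\,w^1,\dots,w^b)$$
be the Gram determinant of the $a(p+1)+b$ vectors $v_j(u^i)$ and $v_0(w^l)$. It depends only on the lines spanned by the factors. It does not increase when further points are added. For $r$ points with $n$ factors each, we write $\Delta=\Gamma(u^1,\dots,u^r;\emptyset)$.

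*Remark 2.2.* — Fix all factors of $u$ except $u_j$. Since $\det(u_j,u_j^\perp)=1$, the product $v_0(u)\wedge v_j(u)$ is independent of $u_j$. The remaining $v_k(u)$ are linear in $u_j$. So $v_0(u)\wedge\dots\wedge v_p(u)$ is given by a vector-valued form of degree $p-1$ in $u_j$. In particular, as a function of any one factor of any one point, $\Delta$ is the squared norm of a form of degree $n-1$.

*Remark 2.3.* — We use the following standard results.

(i) If $Z$ is an irreducible complex algebraic cone of dimension $d$, its intersection with the unit ball has volume $\pi^d\deg Z/d!$; see [14, Chapter 3, §2]. Consequently $\int_Ze^{-\|z\|^2}=\pi^d\deg Z$.

(ii) The area formula [10, §3.2]: for a smooth map $F$ and a function $h\ge0$, the integral of $h\circ F$ times the Jacobian equals the integral, over the image, of $h$ times the number of preimages.

(iii) Bézout's inequality [11, §12.3]: a section of a variety $Z$ by an affine linear space has at most $\deg Z$ isolated points.

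(iv) The Efron–Stein inequality [5, Theorem 3.1]: if $f$ is a bounded function of independent random variables, and the bounded function $f_i$ does not involve the $i$th of them, then $\mathbb E|f-\mathbb Ef|^2\le\sum_i\mathbb E|f-f_i|^2$.

## 3. Preliminary results.

Up to Corollary 3.5 the field may be either $\mathbb R$ or $\mathbb C$. Put $M=2^p$. For an orthogonal projection $Q$ of $V_p$ and a point $u$, let $B(Q,u)$ be the matrix with entries $\langle Qv_j(u),v_k(u)\rangle$, where $0\le j,k\le p$.

LEMMA 3.1. — *If $D$ is an orthogonal projection of rank $d$ and $u$ is random, then $\mathbb E\|Dv_0(u)\|^4\le d^2(3/8)^p$.*

*Proof.* — By the triangle inequality in $L^2$ it suffices to prove
$$\mathbb E|\langle v_0(u),z\rangle|^4\le(3/8)^p\|z\|^4\qquad(z\in V_p).$$
We use induction on $p$. Let $z_0,z_1\in V_{p-1}$ be the two slices of $z$, and put $h_k=\langle u_1\otimes\dots\otimes u_{p-1},z_k\rangle$. Averaging over $u_p$ gives $\kappa(|h_0|^2+|h_1|^2)^2$, where $\kappa=3/8$ over $\mathbb R$ and $\kappa=1/3$ over $\mathbb C$. By induction and the triangle inequality,
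$$\mathbb E(|h_0|^2+|h_1|^2)^2\le(3/8)^{p-1}(\|z_0\|^2+\|z_1\|^2)^2.\qquad\square$$

What matters below is that $3/8<1/2$. Put $\gamma=(p+1)^4(3/4)^p$.

LEMMA 3.2. — *Let $L_1,\dots,L_q$ be independent random subspaces, each of the form $T_w$ or $Kv_0(w)$ with $w$ random. Suppose their dimensions add up to $d\le M$. Let $Q$ be the projection onto $(L_1+\dots+L_q)^\perp$, and let $u$ be a further independent random point. There is a number $\tau\ge1-d/M$ such that, in the Hilbert–Schmidt norm,*
$$\mathbb E\|B(Q,u)-\tau I\|^2\le\gamma.$$

*Proof.* — The distribution of $Q$ is invariant under conjugation by tensor products of isometries of $K^2$. These span $\mathrm{End}(V_p)$, so $\mathbb EQ=\tau I$ for some $\tau$. Taking traces gives $\tau\ge1-d/M$.

Define $Q^{(i)}$ in the same way as $Q$, but omitting $L_i$. Then $D_i=Q^{(i)}-Q$ is an orthogonal projection of rank at most $p+1$. For fixed $u$, Remark 2.3(iv) bounds the variance of the $(j,k)$ entry of $B(Q,u)$ by
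$$\sum_i\mathbb E|\langle D_iv_j,v_k\rangle|^2\le\frac12\sum_i\mathbb E\big(\|D_iv_j\|^4+\|D_iv_k\|^4\big).$$
Now average over $u$. By Lemma 3.1 the result is at most $q(p+1)^2(3/8)^p$. There are $(p+1)^2$ entries, and $q\le2^p$. $\square$

So a new tangent space usually lies at the expected angle to the old ones. A single exception could still make a determinant very small. The next lemma limits the cost of exceptions.

LEMMA 3.3. — *Fix an orthogonal projection $Q$. Let $g(u)$ be either $\det B(Q,u)$ or $\|Qv_0(u)\|^2$, and suppose $\max g>0$. For random $u$,*
$$\big(\mathbb E(\ln g(u))^2\big)^{1/2}\le|\ln\max g|+Cp^2.$$

*Proof.* — First let $\ell$ be a complex linear form of norm one in two variables. Its real or its imaginary part has norm at least $1/\sqrt2$. Hence $1\ge|\ell(\cos\theta,\sin\theta)|\ge|\cos(\theta-\theta_0)|/\sqrt2$ for some $\theta_0$. So the $L^2$ norm of $\ln|\ell|$ on the real unit circle is bounded by an absolute constant. The same holds on the unit sphere of $\mathbb C^2$, whose uniform measure is an average of unitary images of the measure on the circle.

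Let $g$ attain its maximum at $w$, and put $g_j=g(u_1,\dots,u_j,w_{j+1},\dots,w_p)$. Condition on $u_1,\dots,u_{j-1}$, and suppose $g_{j-1}>0$. By Remark 2.2, as a function of the $j$th factor, $g$ equals $\|P\|^2$ for a vector-valued form $P$ of degree at most $p$. The scalar form $h=\langle P,P(w_j)\rangle/\|P(w_j)\|$ satisfies
$$|h(w_j)|^2=g_{j-1},\qquad|h(u_j)|^2\le g_j.$$
Factor $h$ as a constant times a product of linear forms $\ell_k$ of norm one. Since $|\ell_k(w_j)|\le1$, we obtain
$$\ln g_{j-1}-\ln g_j\le-2\sum_k\ln|\ell_k(u_j)|.$$
The right side is non-negative and has $L^2$ norm at most $Cp$. In particular $g_j>0$ almost surely, so we can continue. Sum over $j$, and use $g\le1$. $\square$

PROPOSITION 3.4. — *Suppose that $d=a(p+1)+b\le M$ and $a(p+1)\le(1-p^{-2})M$. For independent random points, with probability $1-O(1/p)$,*
$$\ln\Gamma(u^1,\dots,u^a;\,w^1,\dots,w^b)\ge-M\psi(d/M)-d/p.$$

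*Proof.* — We may assume that $p$ is large. List the spaces as $L_1,\dots,L_{a+b}$, with the tangent spaces first and the lines last. Put
$$\delta_i=\dim L_i,\qquad\tau_i=1-(\delta_1+\dots+\delta_{i-1})/M.$$
Let $Q_i$ be the projection onto $(L_1+\dots+L_{i-1})^\perp$. Define $g_i(u)=\det B(Q_i,u)$ for $i\le a$, and $g_i(u)=\|Q_iv_0(u)\|^2$ for $i>a$. Let $G_i$ be the value of $g_i$ at the $i$th point. Gram–Schmidt orthogonalisation gives $\Gamma=\prod G_i$.

Since $\ln(1-s)$ is decreasing, $\sum\delta_i\ln\tau_i\ge-M\psi(d/M)$. It therefore suffices to bound the sum of the losses
$$\Lambda_i=\max(0,\ \delta_i\ln\tau_i-\ln G_i)\le|\ln G_i|.$$

We first show that one likely event controls all the maxima of the $g_i$. Put $\mu=(2p^2)^{-(p+1)}$, and let $E_i$ be the event $\max g_i\ge\mu$. For $i>a$ it always holds, since some diagonal entry of the non-zero projection $Q_i$ is at least $1/M$. Let $E$ be the event
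$$\max_u\det B(Q_{a+1},u)\ge\mu.$$
Lemma 3.2 applies to $Q_{a+1}$ with $\tau\ge p^{-2}$. If $E$ fails, then $\|B(Q_{a+1},u)-\tau I\|>1/(2p^2)$ for every $u$. So $E$ fails with probability at most $4p^4\gamma$. For $i\le a$ we have $Q_i\ge Q_{a+1}$, and the determinant is monotone on positive semidefinite matrices. Thus $E$ implies every $E_i$.

The event $E_i$ involves only the points before the $i$th. Conditioning on these and applying Lemma 3.3, we get
$$\big(\mathbb E[1_{E_i}\Lambda_i^2]\big)^{1/2}\le Cp^2.\tag{1}$$

Suppose $\tau_i\ge p^{-4}$, as is the case for all $i\le a$. Apply Lemma 3.2 to $Q_i$ and the $i$th point. Outside an event of probability at most $p^{12}\gamma$, all eigenvalues of the matrix $B$ are at least $\tau_i-p^{-6}\ge(1-p^{-2})\tau_i$. In that case $\Lambda_i\le2\delta_ip^{-2}$. On the exceptional event we use (1) and the Cauchy–Schwarz inequality. This gives
$$\mathbb E[1_{E_i}\Lambda_i]\le2\delta_ip^{-2}+Cp^8\gamma^{1/2}\le3\delta_ip^{-2}.$$

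There are at most $p^{-4}M$ indices with $\tau_i<p^{-4}$, and none unless $d>M/2$. By (1) they contribute $O(d/p^2)$ in all. Hence $\mathbb E[1_E\sum\Lambda_i]=O(d/p^2)$. By Markov's inequality, $\sum\Lambda_i\le d/p$ with probability $1-O(1/p)$. $\square$

The proposition requires the last few dimensions to be filled by lines. Fixing one factor of each point arranges this.

COROLLARY 3.5. — *Let $r$ be even, with $\rho=(n+1)r/N\le1$. Let $f_+,f_-$ be an orthonormal basis of $K^2$. Give half of the $r$ points the first factor $f_+$, give the other half $f_-$, and choose all other factors independently at random. With probability $1-O(1/n)$,*
$$\Delta\ge e^{-N\psi(\rho)-2r}.$$

*Proof.* — Put $a=r/2$, and write the points as $(f_+,u^i)$ and $(f_-,w^i)$. The tangent space at $(f_+,u)$ is the orthogonal sum of $f_+\otimes T_u$ and the line through $f_-\otimes v_0(u)$. The same holds with the signs exchanged. Hence
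$$\Delta=\Gamma(u^1,\dots,u^a;w^1,\dots,w^a)\cdot\Gamma(w^1,\dots,w^a;u^1,\dots,u^a).$$
Apply Proposition 3.4 to each factor, with $p=n-1$ and $b=a$. Here $d/M=\rho$ and $d/p\le r$, while $a(p+1)\le Mn/(n+1)\le(1-p^{-2})M$. Add the two probabilities of failure. $\square$

We end with two lemmas for the real case. Call a real term *positive* if its coordinate indexed by $S=\emptyset$ is positive.

LEMMA 3.6. — *Suppose a tensor in $(\mathbb R^2)^{\otimes n}$ has $q$ regular decompositions into $r$ positive terms. Then some distribution has $q$ regular representations with $r$ classes. If $(n,r)$ is balanced, so does every nearby distribution.*

*Proof.* — Each term is $\lambda\bigotimes_j(1,s_j)$ with $\lambda>0$. On every factor apply the linear automorphism taking $(1,s)$ to $(1,\frac12+\varepsilon s)$. Only finitely many $s_j$ occur, so for small $\varepsilon>0$ they are all carried into $(0,1)$. The sum of the $\lambda$ is a coordinate of the tensor, and so is the same in every decomposition. Divide by it. These operations preserve distinctness and regularity. The last assertion follows from the inverse function theorem. $\square$

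LEMMA 3.7. — *Let $F:\mathbb R^d\to\mathbb R^d$ be smooth, and suppose it maps a measurable set $\Omega$ into a ball of radius $R$. If the integral below is finite, some point has at least*
$$\Big(\frac d{2\pi eR^2}\Big)^{d/2}\int_\Omega|\det dF|$$
*preimages in $\Omega$ at which $\det dF\ne0$.*

*Proof.* — The ball has volume at most $(2\pi eR^2/d)^{d/2}$. Apply the area formula to the part of $\Omega$ where $\det dF\ne0$. $\square$

## 4. Proofs of the main theorems.

We begin over $\mathbb C$. Let $X\subset V_n$ be the cone of decomposable tensors. It has dimension $n+1$ and degree $n!$. Let $A:X^r\to Y$ be the addition map.

LEMMA 4.1. — *Suppose $\mathbb E\Delta>0$ for $r$ independent random complex points. Then $\Phi$ is generically finite, and*
$$(n!)^r\,\mathbb E\Delta\ \le\ r!\,\deg\Phi\cdot\deg Y\ \le\ (n!)^r.$$

*Proof.* — In orthonormal bases, the derivative of $A$ has the vectors $v_j(u^i)$ as its columns. Its real Jacobian is therefore $\Delta$. Thus $A$ is generically finite, and $Y$ has dimension $d=(n+1)r$. The parametrisation $\lambda\bigotimes(1,s_j)$ of $X$ is birational, so $\deg A=r!\deg\Phi$.

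The preimage under $A$ of a general affine subspace of codimension $d$ consists of $\deg A\cdot\deg Y$ points. It is a linear section of $X^r$, which has degree $(n!)^r$. This proves the upper bound.

By Remark 2.3(i) and (ii),
$$\pi^d\deg A\cdot\deg Y=\int_{X^r}\Delta\,e^{-\|t_1+\dots+t_r\|^2}.$$
Multiply the $t_i$ by independent uniform complex numbers of modulus one. This preserves both $\Delta$ and the measure, and the mean of $\|\sum t_i\|^2$ becomes $\sum\|t_i\|^2$. By Jensen's inequality the integral is at least
$$\int_{X^r}\Delta\prod_ie^{-\|t_i\|^2}.$$
The measure with density $e^{-\|t\|^2}$ on $X$ has mass $\pi^{n+1}n!$ and is invariant under $U(2)^n$. So the last integral equals $\pi^d(n!)^r\,\mathbb E\Delta$. $\square$

*Proof of Theorem 0.6.* — Let $P$ be a vector-valued binary form of degree $n-1$, and let $f\in\mathbb C^2$ be a unit vector. Then the mean of $\|P\|^2$ on the unit sphere is at least $\|P(f)\|^2/n$. To see this, take $f=(1,0)$. The monomials are orthogonal on the sphere, and the first coordinate $\xi$ satisfies $\mathbb E|\xi|^{2(n-1)}=1/n$.

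Suppose $r$ is even. By Remark 2.2 we may apply this inequality to the first factor of each point in turn. At the cost of a factor $n^{-r}$ we arrive in the situation of Corollary 3.5. For large $n$, therefore,
$$\mathbb E\Delta\ge\tfrac12n^{-r}e^{-N\psi(\rho)-2r}\ge(15n)^{-r}e^{-N\psi(\rho)}.\tag{2}$$

If $r$ is odd, then $r+1$ is still in the permitted range. Adding a point does not increase $\Delta$, so we may use (2) for $r+1$. This increases $N\psi(\rho)$ by
$$-N\int_\rho^{\rho+(n+1)/N}\ln(1-s)\,ds.$$
When $\rho\le1/4$ the increase is at most $4\rho(n+1)$. Otherwise it is at most $(n+1)(1+\ln N)$, while $r>N/(4n+4)$. In both cases it is at most $r$ for large $n$.

For either parity we conclude that $\mathbb E\Delta\ge n^{-3r}e^{-N\psi(\rho)}$. Now apply Lemma 4.1. $\square$

*Proof of Theorem 0.2.* — For a balanced pair, $r$ is even and $\rho=1$. Theorem 0.6 applies, and $Y$ is the whole space. Stirling's formula gives
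$$(n!)^r=(n/e)^Ne^{o(N)},\qquad r!=2^Ne^{o(N)},\qquad r^r=2^Ne^{o(N)},\qquad n^r=e^{o(N)}.\tag{3}$$
Substitute these in Theorem 0.6, with $\psi(1)=1$. $\square$

From now on $K=\mathbb R$. Put $f(\alpha)=(\cos\alpha,\sin\alpha)$ and $J=(-\pi/2,\pi/2)$. The positive terms are parametrised bijectively by
$$t=\lambda\,f(\alpha_1)\otimes\dots\otimes f(\alpha_n),\qquad\lambda>0,\quad\alpha_j\in J.$$
The partial derivatives of $t$ are $v_0,\lambda v_1,\dots,\lambda v_n$. A uniform angle in $J$ gives a uniform line in $\mathbb R^2$, so Proposition 3.4 and Corollary 3.5 apply to uniform angles.

We can no longer average over phases. Instead we confine the sum of the terms to a ball.

*Proof of Theorem 0.4.* — Let $F$ send the $N$ parameters $\lambda_i,\alpha_{ij}$ to $t_1+\dots+t_r$. When all $\lambda_i\ge1$ we have $|\det dF|\ge\sqrt\Delta$.

Put $\beta_i=\pi/4$ for $i\le r/2$, and $\beta_i=-\pi/4$ otherwise. To begin with, set $\lambda_i=1$ and $\alpha_{i1}=\beta_i$, and choose the other angles uniformly in $J$. The sum $z$ of the terms is then a sum of $r$ independent unit vectors, so $\mathbb E\|z-\mathbb Ez\|^2\le r$. By Markov's inequality and Corollary 3.5, for large $n$ there is a set $\Omega'\subset J^{(n-1)r}$, of relative measure at least $1/10$, on which
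$$\|z-\mathbb Ez\|\le1.1\sqrt r,\qquad\sqrt\Delta\ge e^{-N/2-r}.$$

Put $\eta=1/(n\sqrt r)$. Let $\Omega$ be the product of $\Omega'$ with the intervals
$$1\le\lambda_i\le1+\eta,\qquad\beta_i\le\alpha_{i1}\le\beta_i+\arctan\eta.$$
Within these intervals each term moves by at most $2\eta$. Hence $F(\Omega)$ lies in a ball of radius $R=(1.1+2/n)\sqrt r$.

We must integrate $\sqrt\Delta$ over the short intervals. Write $\alpha_{i1}=\beta_i+\arctan s$, and fix all the other parameters. By Remark 2.2,
$$\sqrt\Delta\,d\alpha_{i1}=(1+s^2)^{-(n+1)/2}|h(s)|\,ds,$$
where $h$ is a real polynomial of degree less than $n$. On $[0,\eta]$ the first factor is at least $1/2$. Markov's inequality for polynomials gives $|h'|\le2n^2\eta^{-1}\max|h|$ there. So $|h|\ge\frac12\max|h|\ge\frac12|h(0)|$ on a subinterval of length $\eta/(4n^2)$. It follows that
$$\int\sqrt\Delta\,d\alpha_{i1}\ \ge\ \frac\eta{16n^2}\,\sqrt\Delta\,\Big|_{\alpha_{i1}=\beta_i}.$$
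Apply this for each $i$ in turn. Using (3), we obtain
$$\int_\Omega|\det dF|\ge\frac{\pi^{(n-1)r}}{10}\Big(\frac{\eta^2}{16n^2}\Big)^re^{-N/2-r}=\Big(\frac{\pi^2}{4e}\Big)^{N/2}e^{o(N)}.$$

Now apply Lemma 3.7, and divide by $r!=4^{N/2}e^{o(N)}$ to forget the order of the terms. Some tensor has at least
$$\Big(\frac{\pi n}{32\cdot1.21\,e^2}\Big)^{N/2}e^{o(N)}$$
regular decompositions into positive terms. Since $32\cdot1.21\,e^2/\pi<92$, this exceeds $(n/100)^{N/2}$ for large $n$. Lemma 3.6 completes the proof. $\square$

For general $r$ the system is not square. We make it square by adding terms whose directions are fixed and whose coefficients are free. One further variable will hold those directions in place.

*Proof of Theorem 0.5.* — Let $p$ be the largest integer with $2^{p+1}/(p+2)\le r$, and put $M=2^p$. Then $r(p+3)<4M$. For large $r$ it follows that
$$\log_2r-2<p\le\log_2r+\log_2\log_2r,\qquad M>\tfrac14\,r\log_2r.\tag{4}$$
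Put $a=\lceil M/(p+2)\rceil$ and $b=M-a(p+1)$. Then $p^{-2}M\le b\le a$, and $a+b\le2M/(p+2)\le r$.

Choose points $u^1,\dots,u^a,w^1,\dots,w^b$, each with $p$ uniform angles in $J$. Proposition 3.4 applies to both
$$\Gamma_0=\Gamma(u^1,\dots,u^a;w^1,\dots,w^b),\qquad\Gamma_1=\Gamma(w^1,\dots,w^b;u^1,\dots,u^a).$$
So we can fix the $w^l$ in such a way that $\Gamma_0\ge e^{-2M}$ and $\Gamma_1>0$ with probability at least $3/4$ over the $u^i$. Write $y_l=v_0(w^l)$ and $t_i=\lambda_iv_0(u^i)$. Consider
$$F=\sum_{i=1}^at_i+\sum_{l=1}^b\nu_ly_l\in V_p,$$
as a function of the $\lambda_i$, the $\nu_l$ and the angles of the $u^i$. There are exactly $M$ parameters.

Choose the $\lambda_i$ and $\nu_l$ uniformly in $[1,2]$. Then $\mathbb E\|F-\mathbb EF\|^2\le8a$. Hence on a set $\Omega$ of relative measure at least $1/4$ we have
$$\|F-\mathbb EF\|^2\le16a,\qquad|\det dF|\ge\sqrt{\Gamma_0}\ge e^{-M},\qquad\Gamma_1>0.$$
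The parameter box has volume at least one. Also $M/a\ge p$ and $a!\le2^{pa}\le2^M$. By Lemma 3.7, some $z_0\in V_p$ has at least $(cp)^{M/2}$ preimages in $\Omega$ that are distinct up to permuting the $t_i$.

Each such preimage gives a different decomposition, into $a+b$ positive terms, of one and the same tensor:
$$z=z_0\otimes(1,0)+\sum_ly_l\otimes(0,1)=\sum_it_i\otimes(1,0)+\sum_ly_l\otimes(\nu_l,1).$$
We check that it is regular. A relation among the tangent spaces has the form
$$\sum_i\big(\theta_i\otimes(1,0)+\xi_it_i\otimes(0,1)\big)+\sum_l\big(\omega_l\otimes(\nu_l,1)+\zeta_ly_l\otimes(1,0)\big)=0,$$
with $\theta_i\in T_{u^i}$, $\omega_l\in T_{w^l}$ and scalars $\xi_i,\zeta_l$. Its second slice reads $\sum\xi_it_i+\sum\omega_l=0$. Since $\Gamma_1>0$, all $\xi_i$ and $\omega_l$ vanish. Its first slice then reads $\sum\theta_i+\sum\zeta_ly_l=0$. Since $\Gamma_0>0$, all $\theta_i$ and $\zeta_l$ vanish too.

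It remains to adjust the numbers of terms and variables. Tensoring every term with a fixed $f(\alpha)$, $\alpha\in J$, preserves positivity. It also preserves regularity, because the tangent space $T$ at $t$ is replaced by $T\otimes f(\alpha)\oplus\mathbb R\,t\otimes f(\alpha)^\perp$.

Put $r'=r-a-b$. Since $r(p+3)<4M$ and $a(p+3)\ge M$, we have $r'(p+3)\le\frac34\,2^{p+2}$. By Proposition 3.4, with no lines, some $z'\in V_{p+2}$ has a regular decomposition into $r'$ positive terms. Form
$$z\otimes f(0)\otimes f(\pi/4)^{\otimes3}+z'\otimes f(-\pi/4)^{\otimes3}\in V_{p+5}.$$
The tangent spaces coming from the two summands are orthogonal, since a tangent basis vector alters at most one of the last three factors. So this tensor has at least $(cp)^{M/2}$ regular decompositions into $r$ positive terms. By (4) we have $n\ge p+5$, and we tensor with copies of $f(0)$ to reach $n$ variables.

Finally, (4) gives
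$$\ln\,(cp)^{M/2}\ge\Big(\frac1{8\ln2}-o(1)\Big)\,r\ln r\,\ln\ln r.$$
Since $8\ln2<6$, the theorem follows from Lemma 3.6. $\square$

## BIBLIOGRAPHY

[1] H. ABO, G. OTTAVIANI, C. PETERSON, Induction for secant varieties of Segre varieties, Trans. Amer. Math. Soc. 361 (2009), 767–792.

[2] E. S. ALLMAN, C. MATIAS, J. A. RHODES, Identifiability of parameters in latent structure models with many observed variables, Ann. Statist. 37 (2009), 3099–3132.

[3] C. BELTRÁN, P. BREIDING, N. VANNIEUWENHOVEN, The average condition number of most tensor rank decomposition problems is infinite, Found. Comput. Math. 23 (2023).

[4] C. BOCCI, L. CHIANTINI, On the identifiability of binary Segre products, J. Algebraic Geom. 22 (2013), 1–11.

[5] S. BOUCHERON, G. LUGOSI, P. MASSART, Concentration Inequalities, Oxford University Press, 2013.

[6] M. V. CATALISANO, A. V. GERAMITA, A. GIMIGLIANO, Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$, J. Algebraic Geom. 20 (2011), 295–327.

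[7] C. CILIBERTO, F. RUSSO, Varieties with minimal secant degree and linear systems of maximal dimension on surfaces, Adv. Math. 200 (2006), 1–50.

[8] D. COX, J. SIDMAN, Secant varieties of toric varieties, J. Pure Appl. Algebra 209 (2007), 651–669.

[9] R. ELMORE, P. HALL, A. NEEMAN, An application of classical invariant theory to identifiability in nonparametric mixtures, Ann. Inst. Fourier 55 (2005), 1–28.

[10] H. FEDERER, Geometric Measure Theory, Springer, 1969.

[11] W. FULTON, Intersection Theory, Springer, 1984.

[12] F. GALUPPI, M. MELLA, Identifiability of homogeneous polynomials and Cremona transformations, J. Reine Angew. Math. 757 (2019), 279–308.

[13] L. A. GOODMAN, Exploratory latent structure analysis using both identifiable and unidentifiable models, Biometrika 61 (1974), 215–231.

[14] P. GRIFFITHS, J. HARRIS, Principles of Algebraic Geometry, Wiley, 1978.

[15] J. D. HAUENSTEIN, L. OEDING, G. OTTAVIANI, A. J. SOMMESE, Homotopy techniques for tensor decomposition and perfect identifiability, J. Reine Angew. Math. 753 (2019), 1–22.

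[16] A. MASSARENTI, M. MELLA, Bronowski's conjecture and the identifiability of projective varieties, arXiv:2210.13524.

[17] M. SHUB, S. SMALE, Complexity of Bezout's theorem II: volumes and probabilities, in Computational Algebraic Geometry, Birkhäuser, 1993, 267–285.

[18] B. STURMFELS, S. SULLIVANT, Combinatorial secant varieties, Pure Appl. Math. Q. 2 (2006), 867–891.

[19] T. TAO, V. VU, On random $\pm1$ matrices: singularity and determinant, Random Structures Algorithms 28 (2006), 1–23.
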